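# Sharp conditions on the memory of a linesearch algorithm for unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** unconstrained optimization, Newton's method, memory, non-monotone linesearch, complexity

## Abstract

The linesearch algorithm of Gould, Lucidi, Roma and Toint mixes the current quadratic model with the past ones, which receive a weight $\mu_k$. Its convergence theory requires $\mu_k$ to vanish with the step. We remove this requirement and determine how close to one $\mu_k$ may be. Suppose that the objective is continuously differentiable and that the iterates and matrices are bounded. Then all limit points are critical if the products of a fixed number of consecutive weights stay away from one. If the local models are uniformly convex, $\sum(1-\mu_k)=\infty$ suffices. For general models, a Lipschitz gradient and a non-increasing bound $\ell_k\le 1-\mu_k$, some limit point is critical if $\sum\ell_k^{\,q}=\infty$. Here $q=\max[M+2,2M]$, and $M$ is the number of past values used by the linesearch. This follows from an $O(\lambda^{-q}\delta^{-2})$ bound on the iterations needed to reach a gradient norm below $\delta$ when $1-\mu_k\ge\lambda$. Examples with exact Hessians show that each of the three conditions is also necessary, as a condition on a prescribed bound for $\mu_k$, when all Hessian modifications permitted by the original theory are allowed.

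## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbf R^n} f(x),$$

where $f$ is a possibly nonconvex function with a continuous gradient $g$. At an iterate $x_k$, methods of Newton type compute a direction from the local model

$$m_k(x)=f_k+\langle g_k,x-x_k\rangle+\tfrac12\langle x-x_k,H_k(x-x_k)\rangle ,$$

where $f_k=f(x_k)$, $g_k=g(x_k)$ and $H_k$ is symmetric. To make the direction less sensitive to small-scale features of $f$, Gould, Lucidi, Roma and Toint (1998) replaced $m_k$ by

$$m_k^{\rm M}=(1-\mu_k)m_k+\mu_k m_{k-1}^{\rm M}, \tag{1.1}$$

and used the non-monotone linesearch of Grippo, Lampariello and Lucidi (1986). Their Theorem 3.6 states that, for $f\in C^2$ and bounded iterates, all limit points are critical provided

$$\mu_k\le\min[\bar\mu,\ \eta\|x_k-x_{k-1}\|^\tau] \tag{1.2}$$

for some $\bar\mu<1$ and $\eta,\tau>0$. Since the steps tend to zero, (1.2) switches the memory off asymptotically. It excludes a constant weight, as well as the plain average of all past models, for which $\mu_k=k/(k+1)$.

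Later work does not, to our knowledge, settle how much memory is admissible. The complexity bounds for non-monotone linesearches of Cartis, Sampaio and Toint (2015) and Grapiglia and Sachs (2019) concern gradient-related directions. The frameworks of Qian, Tao, Pan and Qi (2025) and Liu, Mordukhovich and Shen (2026) assume that the gradient is controlled by the step, or by a vanishing surrogate for it. The globalized momentum methods of Lapucci et al. (2024) and Donnini, Lapucci and Mansueto (2025) search along directions or curves of descent for $f$. When $\mu_k$ is near one, however, (1.1) may give uphill directions, and tiny steps where the gradient is large.

Averages such as (1.1) also occur in stochastic optimization. The closest results are those of Mairal (2013) and Lyu (2022), whose models must majorize the sampled objective, at least approximately. Related recursions are used by Tran and Cutkosky (2021), Puiu (2022) and Na, Dereziński and Mahoney (2022).

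We give three conditions that replace (1.2), and prove that each is exact for the class of algorithms considered by Gould et al. (1998). For bounded iterates and matrices, a Lipschitz gradient and the rule $1-\mu_k\ge(k+1)^{-p}$ with $p\ge0$, they read as follows.

| Local models | Guarantee | Holds if and only if |
|---|---|---|
| general | all limit points are critical | $p=0$ |
| uniformly convex | all limit points are critical | $p\le1$ |
| general | some limit point is critical | $p\le 1/\max[M+2,2M]$ |

Here $M$ is the number of past objective values that the linesearch may use. The second line does not require $f$ to be convex.

Section 2 states the algorithm. Section 3 proves the sufficient conditions and an iteration bound, and Section 4 proves their necessity. Some conclusions are drawn in Section 5.

## 2 The linesearch algorithm with unrestricted memory

We write

$$\lambda_k=1-\mu_k,\qquad u_k=\nabla m_k^{\rm M}(x_k),\qquad A_k=\nabla^2m_k^{\rm M},\qquad R_k=\max_{\max[0,k-M]\le i\le k}f_i .$$

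Thus $u_k$ and $A_k$ are the quantities $g_k^{\rm M}$ and $H_k^{\rm M}$ of Gould et al. (1998). Norms are Euclidean. The following is their method without the restriction (1.2).

**Linesearch algorithm with memory**

**Step 0:** Choose $x_0$, constants $\beta,\epsilon\in(0,1)$, $\gamma\in(0,\frac12)$ and $\nu\in[\gamma,1)$, and an integer $M\ge0$. Set $k=0$.

**Step 1:** Stop if $g_k=0$. Otherwise choose $H_k$, a weight $\mu_k\in[0,1]$ (with $\mu_0=0$) and a reference value $f_k^{\rm M}\in[f_k,R_k]$. Form the model (1.1).

**Step 2:** Set $B_k=A_k$ if $A_k\succeq\epsilon I$, and otherwise choose a symmetric modification $B_k\succeq\epsilon I$. Set $d_k=-B_k^{-1}u_k$. These choices must satisfy

$$\langle g_k,d_k\rangle<\nu\langle u_k,d_k\rangle\quad\text{if } f_k^{\rm M}=f_k. \tag{2.1}$$

**Step 3:** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f_k^{\rm M}+\gamma\alpha\langle u_k,d_k\rangle. \tag{2.2}$$

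**Step 4:** Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$. Increase $k$ by one and return to Step 1.

**End of algorithm**

The choice $\mu_k=0$ always satisfies (2.1). Step 3 terminates by continuity if $f_k^{\rm M}>f_k$, and by (2.1) and $\nu\ge\gamma$ otherwise. Our convergence proofs make no other use of (2.1). The weights may be chosen adaptively. We call any realization of the algorithm a *run*.

## 3 Convergence theory

We first examine a single iteration, then bound the number of iterations at which the gradient can stay large, and finally prove global convergence. We use the following assumptions, in which $\Omega$ is the convex hull of the segments $[x_k,x_k+d_k]$.

**AS0:** $f$ is continuously differentiable and bounded below.

**AS1:** The sequence $\{x_k\}$ is bounded.

**AS2:** There is a $\kappa$ such that $\|H_k\|\le\kappa$ and $\|B_k\|\le\kappa$ for all $k$.

**AS3:** $g$ is Lipschitz continuous on $\Omega$, with constant $L>0$.

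AS0 and AS2 are in force throughout this section, while AS1 and AS3 are assumed only where stated. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\beta,\gamma,\epsilon,\kappa,M$ and, under AS3, on $L$. We set $\rho=\epsilon/(8\kappa)$.

### 3.1 The memory model

**Lemma 3.1** *We have, for $k\ge1$,*

$$u_k=\lambda_kg_k+\mu_k(u_{k-1}+A_{k-1}s_{k-1}),\qquad A_k=\lambda_kH_k+\mu_kA_{k-1}, \tag{3.1}$$

*and, for all $k$, $\|A_k\|\le\kappa$,*

$$\epsilon\|d_k\|\le\|u_k\|\le\kappa\|d_k\|,\qquad-\langle u_k,d_k\rangle\ge8\rho\|u_k\|\|d_k\|, \tag{3.2}$$

$$R_k-f_{k+1}\ge8\gamma\rho\|u_k\|\|s_k\|\ge8\gamma\rho\epsilon\|s_k\|^2. \tag{3.3}$$

*The sequence $\{R_k\}$ is non-increasing. Under AS1, $\{u_k\}$ and $\Omega$ are bounded.*

**Proof.** Differentiating (1.1) gives (3.1). The model $m_k^{\rm M}$ is the convex combination of $m_0,\dots,m_k$ in which $m_i$ has weight $\lambda_i\prod_{j=i+1}^k\mu_j$. This bounds $A_k$. Under AS1 it also bounds $u_k$, because $\nabla m_i(x_k)=g_i+H_i(x_k-x_i)$. The relations $u_k=-B_kd_k$ and $\epsilon I\preceq B_k\preceq\kappa I$ give (3.2), and hence the boundedness of $\Omega$. Finally, (2.2) and (3.2) give (3.3), so that $R_{k+1}\le R_k$. □

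With a long memory, $u_k$ need not approximate $g_k$. It is enough for the linesearch that $u_k$ be close to a positive fraction of $g_k$. Let

$$\omega(t)=\sup\{\|g(x)-g(y)\| : x,y\in\Omega,\ \|x-y\|\le t\}.$$

**Lemma 3.2** *Suppose that*

$$\|u_k-\theta g_k\|\le\rho\theta\|g_k\|\quad\text{for some }\theta\in(0,1]. \tag{3.4}$$

*Then $\|s_k\|\ge\theta\|g_k\|/(2\kappa)$ or $\omega(\|s_k\|/\beta)>\rho\|g_k\|$. If AS3 holds, then*

$$\|s_k\|\ge c\,\theta\|g_k\|\quad\text{and}\quad R_k-f_{k+1}\ge c\,\theta\|g_k\|^2. \tag{3.5}$$

**Proof.** We omit the index $k$. Since $\rho\le\frac12$, we have $\|u\|\ge\frac12\theta\|g\|$ and $\|u-\theta g\|\le2\rho\|u\|$. Hence (3.2) gives

$$-\theta\langle g,d\rangle\ge-\tfrac34\langle u,d\rangle\ge3\rho\theta\|g\|\|d\|. \tag{3.6}$$

If $\omega(\alpha\|d\|)\le\rho\|g\|$, the mean-value theorem and (3.6) yield

$$f(x+\alpha d)-f(x)\le\tfrac23\alpha\langle g,d\rangle\le\tfrac12\alpha\langle u,d\rangle,$$

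and (2.2) holds. Thus either $\alpha_k=1$ and $\|s\|\ge\|u\|/\kappa$, or $\alpha_k/\beta$ was rejected and $\omega(\|s\|/\beta)>\rho\|g\|$.

Under AS3, $\omega(t)\le Lt$, which gives the first part of (3.5). The second follows because, by (3.6) and (3.3),

$$3\rho\|g\|\|s\|\le-\langle g,s\rangle\le f_k-f_{k+1}+\tfrac12L\|s\|^2\le C(R_k-f_{k+1}).\qquad\square$$

### 3.2 A bound on the number of iterations

Fix $\lambda\in(0,1]$, assume AS3, and define

$$q=\max[M+2,\,2M],\qquad D_k=R_k-R_{k+M+2}.$$

We call the index $k$ *weak* if

$$\|u_k\|\le c_0\lambda\|g_k\|,\quad\text{where}\quad c_0=\min\Big[\frac{\epsilon}{2L},\ \frac{\rho}{2(1+\kappa/\epsilon)}\Big].$$

A weak iteration may make almost no progress, but it forces the next one to be a good descent step. The following lemma measures how much of a decrease can survive the subsequent uphill steps.

**Lemma 3.3** *Suppose that AS3 holds, that $x_{k+M+2}$ is generated, and that $\lambda_i\ge\lambda$ for $k<i\le k+M+1$.*

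*(a) If none of $k,\dots,k+M$ is weak, then $D_k\ge c\lambda^{M+1}\|g_k\|\|s_k\|$.*

*(b) If $k$ is weak, then $D_k\ge c\lambda^q\|g_l\|^2$ for some weak $l\in[k,k+M]$.*

**Proof.** For $i\ge k$ let $\Delta_i=R_k-f_i\ge0$. Then $\Delta_{i+1}\ge R_i-f_{i+1}$, and (3.3) gives

$$\Delta_i\le\Delta_{i+1}+\|g_i\|\|s_i\|+\tfrac12L\|s_i\|^2\le C\Delta_{i+1}+\|g_i\|\|s_i\|. \tag{3.7}$$

If $i$ is not weak, (3.3) and (3.7) imply that

$$\|g_i\|\|s_i\|\le C\Delta_{i+1}/\lambda\quad\text{and}\quad\Delta_i\le C\Delta_{i+1}/\lambda. \tag{3.8}$$

For (a), choose $j\in[k+1,k+M+1]$ with $f_j=R_{k+M+1}$, so that $\Delta_j\le D_k$. Apply the first part of (3.8) at $i=k$, and the second at the indices $k+1,\dots,j-1$, of which there are at most $M$.

For (b), choose $j\in[k+2,k+M+2]$ with $\Delta_j=D_k$, and let $l$ be the last weak index in $[k,j-2]$. The definition of $c_0$, (3.1) and (3.2) give $\|g_{l+1}\|\ge\frac12\|g_l\|$ and

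$$\|u_{l+1}-\lambda_{l+1}g_{l+1}\|\le(1+\kappa/\epsilon)\|u_l\|\le\rho\lambda_{l+1}\|g_{l+1}\|.$$

Therefore $\Delta_{l+2}\ge c\lambda\|g_l\|^2$ by (3.5). This proves (b) if $j=l+2$.

Otherwise $M\ge1$. The indices $l+2,\dots,j-2$ are not weak and number at most $M-1$, so (3.8) gives $\Delta_{j-1}\ge c\lambda^M\|g_l\|^2$. Moreover, (3.1), (3.2) and AS3 show that $\|g_i\|+\|u_i\|$ grows at most by a constant factor per iteration. As $\|u_l\|\le\|g_l\|$, we obtain $\|g_{j-1}\|\le C\|g_l\|$. Using (3.7) and (3.3) at $i=j-1$, we conclude that

$$c\lambda^M\|g_l\|^2\le CD_k+C\|g_l\|\sqrt{D_k}.$$

Hence $D_k\ge c\lambda^{2M}\|g_l\|^2\ge c\lambda^q\|g_l\|^2$. □

We next show that the iterates must keep moving while the gradient is large.

**Lemma 3.4** *Suppose that AS3 holds, and that $\lambda_k\ge\lambda$ and $\|g_k\|\ge\delta>0$ for $m<k\le m+T$, where $T\ge1$. Then*

$$S\stackrel{\rm def}{=}\|u_m\|+\sum_{k=m+1}^{m+T}\|s_k\|\ge c\lambda\delta T.$$

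**Proof.** Let $\theta_k=1-\prod_{j=m+1}^k\mu_j$ and $r_k=u_k-\theta_kg_k$. Then $r_m=u_m$ and, by (3.1),

$$r_k=\mu_k\big(r_{k-1}+A_{k-1}s_{k-1}-\theta_{k-1}(g_k-g_{k-1})\big).$$

Thus $\|r_k\|\le(1-\lambda)\|r_{k-1}\|+(\kappa+L)\|s_{k-1}\|$. We unroll this inequality, sum over $m<k\le m+T$ and use $\|s_m\|\le\|u_m\|/\epsilon$, obtaining

$$\sum\|r_k\|\le C\min[T,1/\lambda]\,S .$$

Whether or not (3.4) holds with $\theta=\theta_k$, Lemma 3.2 shows that $\theta_k\|g_k\|\le\|r_k\|/\rho+C\|s_k\|$. Hence $\delta\sum\theta_k\le C\min[T,1/\lambda]S$. On the other hand,

$$\theta_{m+i}\ge1-e^{-\lambda i}\ge\tfrac12\min[\lambda i,1]\ge\frac{i}{2T}\min[\lambda T,1]\qquad(1\le i\le T),$$

so that $\sum\theta_k\ge\frac14\lambda T\min[T,1/\lambda]$. The result follows. □

**Theorem 3.5** *Assume AS0, AS2 and AS3. If $\lambda_k\ge\lambda$ for $a<k\le b$ and $\|g_k\|\ge\delta>0$ for $a\le k\le b$, then*

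$$b-a\le C\left(\frac{R_a-R_b}{\lambda^q\delta^2}+\frac{\|u_a\|}{\lambda\delta}+1\right). \tag{3.9}$$

*In particular, if $\mu_k\le1-\lambda$ for all $k$, an iterate with $\|g_k\|<\delta$ is found within*

$$C\left(\frac{f_0-\inf f}{\lambda^q\delta^2}+\frac{\|g_0\|}{\lambda\delta}+1\right)$$

*iterations.*

**Proof.** We may assume that $b\ge a+M+2$. Divide $\{a,\dots,b-M-2\}$ into blocks of consecutive indices by starting a new block at each weak index. Consider a block $\mathcal I$ with first index $m$, and let $T=|\mathcal I|-M-1$.

If $T\ge1$, Lemma 3.3(a) applies to $k=m+1,\dots,m+T$, and Lemma 3.4 gives

$$T\le\frac{C\|u_m\|}{\lambda\delta}+\frac{C}{\lambda^{M+2}\delta^2}\sum_{k\in\mathcal I}D_k. \tag{3.10}$$

Suppose that $m$ is weak. Lemma 3.3(b) then gives $M+1\le CD_m/(\lambda^q\delta^2)$. If in addition $T\ge1$, the index $l$ in that lemma must be $m$, and therefore

$$\frac{\|u_m\|}{\lambda\delta}\le\frac{c_0\|g_m\|^2}{\delta^2}\le\frac{CD_m}{\lambda^q\delta^2}.$$

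Thus every block that starts at a weak index satisfies

$$|\mathcal I|\le\frac{C}{\lambda^q\delta^2}\sum_{k\in\mathcal I}D_k .$$

Only the first block can start at another index. By (3.10), it satisfies the same bound with the extra term $C(1+\|u_a\|/(\lambda\delta))$. We sum over the blocks and use $\sum D_k\le(M+2)(R_a-R_b)$ to obtain (3.9). The last statement is the case $a=0$, since $u_0=g_0$. □

This result does not need AS1. It counts iterations, and hence evaluations of $g_k$ and $H_k$, but not the trial points of Step 3.

### 3.3 Global convergence

The first two conclusions of the next lemma are obtained by the argument of Grippo et al. (1986).

**Lemma 3.6** *For an infinite run satisfying AS1, $\{f_k\}$ converges and $s_k\to0$. Moreover, $g_k\to0$ along every subsequence on which $u_k-g_k\to0$.*

**Proof.** Let $R_*=\lim R_k$, so that $\limsup f_k\le R_*$. Suppose that $f_k$ stays below $R_*$, and away from it, on a subsequence. By thinning this subsequence we may assume that $f_{k+i}=R_{k+M}$ on it, for a fixed $i\in[0,M]$. If $f_{k+j}\to R_*$ for some $j\ge1$, then $s_{k+j-1}\to0$ by (3.3). Hence $f_{k+j-1}\to R_*$, because $f$ is uniformly continuous on $\Omega$. Descending from $j=i$, we reach the contradiction $f_k\to R_*$. The whole sequence $\{f_k\}$ therefore tends to $R_*$, and $s_k\to0$ by (3.3).

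If $u_k-g_k\to0$ and $\|g_k\|\ge\delta>0$ on a subsequence, then (3.4) eventually holds there with $\theta=1$. Since $\omega(t)\to0$ as $t\to0$, both alternatives of Lemma 3.2 contradict $s_k\to0$. □

We can now prove the main convergence result.

**Theorem 3.7** *Consider an infinite run satisfying AS0, AS1 and AS2.*

*(i) If*

$$\limsup_{k\to\infty}\prod_{j=k+1}^{k+N}\mu_j<1\quad\text{for some }N\ge1, \tag{3.11}$$

*then every limit point of $\{x_k\}$ is critical.*

*(ii) If $H_k\succeq\epsilon I$ for all $k$ and $\sum_k(1-\mu_k)=\infty$, then every limit point is critical.*

*(iii) If AS3 holds and $1-\mu_k\ge\ell_k\ge0$, where $\{\ell_k\}$ is non-increasing and $\sum_k\ell_k^{\,q}=\infty$, then at least one limit point is critical.*

**Proof.** (i) The errors $\varepsilon_k=\|u_k-g_k\|$ are bounded. By (3.1) and Lemma 3.6,

$$\varepsilon_k\le\mu_k\varepsilon_{k-1}+\kappa\|s_{k-1}\|+\omega(\|s_{k-1}\|)=\mu_k\varepsilon_{k-1}+o(1).$$

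Hence $\varepsilon_{k+N}\le\varepsilon_k\prod_{j=k+1}^{k+N}\mu_j+o(1)$, and (3.11) forces $\limsup\varepsilon_k=0$. Lemma 3.6 then gives $g_k\to0$.

(ii) Here $A_k\succeq\epsilon I$, so $B_k=A_k$, and (3.1) becomes

$$u_{k+1}=\lambda_{k+1}g_{k+1}+\mu_{k+1}(1-\alpha_k)u_k. \tag{3.12}$$

Let $\bar x$ be a limit point with $\bar g=g(\bar x)\ne0$. We first suppose that $\sum\|s_k\|=\infty$, and show that $(\bar x,0)$ is a limit point of $\{(x_k,u_k)\}$.

Fix $\zeta>0$, and let $\mathcal K$ be the set of $k$ such that $\|u_i\|\ge\zeta$ for $i=k,\dots,k+M$. For such $k$ and $i$, put $\Delta_i=R_k-f_i$. Then (3.3) and the Lipschitz continuity of $f$ on $\Omega$ give

$$\|s_i\|\le C_\zeta\Delta_{i+1}\quad\text{and}\quad\Delta_i\le C_\zeta\Delta_{i+1},$$

with $C_\zeta\ge1$ independent of $k$. As in Lemma 3.3(a), we deduce that $\|s_k\|\le C_\zeta^{M+1}(R_k-R_{k+M+1})$. Thus $\sum_{k\in\mathcal K}\|s_k\|<\infty$, and infinitely many indices lie outside $\mathcal K$.

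Consequently every $k$ has a first index $k'\ge k$ with $\|u_{k'}\|<\zeta$. All but at most $M$ of the indices in $[k,k')$ belong to $\mathcal K$. Since $s_k\to0$, it follows that $x_{k'}-x_k\to0$. As $\zeta$ is arbitrary, $(\bar x,0)$ is a limit point, as claimed.

Because $\langle\bar g,B^{-1}\bar g\rangle\ge\|\bar g\|^2/\kappa$ whenever $\epsilon I\preceq B\preceq\kappa I$, there are a ball $G$ centred at $\bar g$ and a $c'>0$ such that

$$\langle y,B^{-1}y'\rangle\ge c'\|B^{-1}y'\|\quad\text{for all }y,y'\in G\text{ and all such }B.$$

Let $V$ be a ball centred at $\bar x$ with $g(V)\subset G$. Given an index $m$, write $u_k=v_k+w_k$ for $k\ge m$, where $v_m=u_m$ and $v_{k+1}=\mu_{k+1}(1-\alpha_k)v_k$. Then

$$\alpha_k\|v_k\|\le\|v_k\|-\|v_{k+1}\|.$$

Suppose that $x_m,\dots,x_{K+1}\in V$ and $m\le k\le K$. By (3.12), $w_k$ is a nonnegative multiple of a point of $G$. The mean-value theorem then gives, for some $y_k\in G$,

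$$f_k-f_{k+1}=\alpha_k\langle y_k,B_k^{-1}(v_k+w_k)\rangle\ge c'\|s_k\|-C'\alpha_k\|v_k\|,$$

with $C'$ independent of $m$ and $k$. Summing, we obtain

$$c'\sum_{k=m}^K\|s_k\|\le f_m-f_{K+1}+C'\|u_m\|. \tag{3.13}$$

We may choose $m$ so that $\|x_m-\bar x\|$, $\|u_m\|$, $\sup_{k\ge m}|f_m-f_k|$ and $\sup_{k\ge m}\|s_k\|$ are as small as we wish. Then (3.13) places $x_{K+1}$ within half the radius of $V$ from $\bar x$, and so $x_{K+2}\in V$. By induction, (3.13) holds for all $K\ge m$. This contradicts $\sum\|s_k\|=\infty$.

Therefore $\sum\|s_k\|<\infty$ and $x_k\to\bar x$. Now (3.1) gives, for $k>m$,

$$\|u_k-\bar g\|\le\|u_m-\bar g\|\prod_{j=m+1}^k\mu_j+\sup_{j>m}\|g_j-\bar g\|+\kappa\sum_{j\ge m}\|s_j\|.$$

The product tends to zero as $k\to\infty$, because $\sum\lambda_j=\infty$. Letting $m\to\infty$ afterwards, we find that $u_k\to\bar g$. Lemma 3.6 then gives the contradiction $\bar g=0$.

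(iii) Suppose that $\|g_k\|\ge\delta>0$ for all $k$. Apply (3.9) with $a=2^j$, $b=2^{j+1}$ and $\lambda=\ell_b>0$. As $\{u_k\}$ is bounded,

$$2^j\le C'\big((R_a-R_b)\lambda^{-q}+\lambda^{-1}\big)$$

with $C'$ independent of $j$. One of the two terms accounts for at least half of the right-hand side, so that

$$2^j\ell_{2^{j+1}}^{\,q}\le2C'(R_{2^j}-R_{2^{j+1}})+(2C')^q\,2^{j(1-q)}.$$

These quantities are summable. Cauchy's condensation test then gives $\sum\ell_k^{\,q}<\infty$, a contradiction. □

Some comments are in order. Part (i), with $N=1$, contains Theorem 3.6 of Gould et al. (1998). It needs neither the step-dependent bound in (1.2) nor second derivatives. Its proof uses the directions only through inequalities of the form (3.2), so it also covers the truncated directions of that paper. It is also unaffected by their option of resetting $u_k$ to $g_k$.

Part (ii) applies to nonconvex $f$ if each Hessian is made uniformly positive definite *before* it is averaged. It then permits the plain average of all past models. The condition $\sum\lambda_k=\infty$ is familiar from averaged majorization methods (Mairal, 2013). Here it is the only condition on the weights, and neither majorization nor a Lipschitz gradient is required.

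## 4 Sharpness of the conditions

We call an infinite run *exact* if $f$ is twice continuously differentiable and bounded below, $H_k=\nabla^2f(x_k)$, the iterates are bounded, and $\|B_k\|\le(2+\epsilon)\|A_k\|$. These are the assumptions of Gould et al. (1998), and they imply AS0–AS3.

**Theorem 4.1** *Fix the constants of Step 0 and a sequence $\{\ell_k\}\subset[0,1]$. Consider the exact runs, on all functions and in all dimensions, with $\mu_k\le1-\ell_k$ for all $k$.*

*(i) They all have only critical limit points if and only if $\limsup_k\prod_{j=k+1}^{k+N}(1-\ell_j)<1$ for some $N$.*

*(ii) Those with $H_k\succeq\epsilon I$ for all $k$ all have only critical limit points if and only if $\sum\ell_k=\infty$.*

*(iii) If $\{\ell_k\}$ is non-increasing, they all have at least one critical limit point if and only if $\sum\ell_k^{\,q}=\infty$.*

Sufficiency is Theorem 3.7, and the rest of this section proves necessity. The two main examples prescribe the iterates first and fit a function to them afterwards, a strategy used for instance by Mascarenhas (2007) and Cartis, Gould and Toint (2010). The following lemma supplies the matrices $B_k$.

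**Lemma 4.2** *Let $f\in C^2(\mathbf R^3)$. Suppose that a bounded infinite sequence $\{x_k\}$ obeys the algorithm with $H_k=\nabla^2f(x_k)$, including (2.1), except that no $B_k$ is specified and the nonzero directions only satisfy*

$$-\langle u_k,d_k\rangle\ge c'\|u_k\|\|d_k\|,\qquad c'\|u_k\|\le\|d_k\|\le\|u_k\|/c' \tag{4.1}$$

*for some $c'>0$. Then the points $(x_k,0)$ form an exact run in $\mathbf R^4$, with the same weights and with gradients $(\Lambda g_k,0)$ for some $\Lambda>0$.*

**Proof.** The BFGS update of the identity

$$\hat B_k=I-\frac{d_kd_k^T}{\|d_k\|^2}-\frac{u_ku_k^T}{\langle u_k,d_k\rangle}$$

is positive definite and satisfies $\hat B_kd_k=-u_k$. It is invariant under a common scaling of $u_k$ and $d_k$. By (4.1) and compactness, its eigenvalues therefore lie in a fixed compact subset of $(0,\infty)$.

Choose $\Lambda$ such that $B_k=\Lambda\,{\rm diag}(\hat B_k,1)\succeq\epsilon I$ for all $k$, and then choose $\Lambda'\ge\sup\|B_k\|$. For the function $\Lambda f(x)-\frac12\Lambda'y^2$, the memory model at $(x_k,0)$ has gradient $(\Lambda u_k,0)$ and Hessian ${\rm diag}(\Lambda A_k,-\Lambda')$. Thus $B_k$ is an admissible modification, and (2.1) and (2.2) are merely multiplied by $\Lambda$. Finally, we multiply the function by a smooth cut-off of compact support, equal to one on a ball containing all trial points. This makes it bounded below. □

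In what follows, $e(\phi)=(\cos\phi,\sin\phi,0)$, $e'(\phi)$ is its derivative, and $e_3=(0,0,1)$. The function $\chi:\mathbf R\to[0,1]$ is smooth, equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

### 4.1 Necessity in (ii)

Suppose that $\sum\ell_k<\infty$. Take $f(x)=\exp(x)$, $\lambda_k=\max[\ell_k,2^{-k}]$, $x_0=\sum\lambda_k$ and $f_k^{\rm M}=f_k$. Assume inductively that all earlier iterations had $\alpha_i=1$ and $-\lambda_i\le d_i<0$. Then $x_k\ge0$, $A_k\ge g_k\ge1$, and $u_k=\lambda_kg_k$ by (3.12). Hence $-\lambda_k\le d_k<0$, and (2.1) holds. Since $\exp(d)-1\le d/2$ on $[-1,0]$, the unit step satisfies (2.2). The run is therefore exact, and $g_k=H_k\ge1$ for all $k$. □

### 4.2 Necessity in (i)

Suppose that $\limsup_k\prod_{j=k+1}^{k+N}(1-\ell_j)=1$ for every $N$. We let the iterates follow a spiral, timed so that they cross a region of large gradient only while the model is almost frozen.

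For parameters $\tau_j\in[0,1]$, let

$$\sigma(\phi)=\exp(-\phi)\Big(1-\sum_{j\ge1}\tau_j\,\chi\big(\phi-(2j-1)\pi\big)\Big),\qquad\Gamma(\phi)=\int_\phi^\infty\sigma .$$

In cylindrical coordinates $(r,\phi,z)$, define $\psi=0$ for $r\le1$. For $r>1$, define

$$\psi=\Gamma(\phi)\,\chi\big(\phi-1/(r-1)\big),$$

using the determination of $\phi$ nearest to $1/(r-1)$. Every derivative of $\Gamma$ is $O(\exp(-\phi))$, uniformly in the $\tau_j$, so $\psi$ is smooth.

Fix a small $\vartheta\in(0,1)$. Let $\eta$ be a smooth function with $\eta(e(0))=1$ and compact support in the wedge $W=\{r>0,\ |\phi|<\vartheta\}$. For a large integer $J$, set

$$f=\psi+z\eta,\qquad x_k=(1+1/\phi_k)\,e(\phi_k),\qquad\phi_{k+1}=\phi_k+\sigma(\phi_k),\qquad\phi_0=2\pi J+1 .$$

We take $\tau_j=0$ for $j\le J$ and choose the other parameters successively. Let $N_j=\lceil2\vartheta\exp(2\pi j+\vartheta)\rceil$. When $\tau_j$ and all later parameters are zero, $\phi_k$ eventually exceeds $2\pi j-\vartheta$. Pick such an index $k_j$ for which also

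$$\prod_{i=k_j+1}^{k_j+N_j}(1-\ell_i)\ge1-\exp(-4\pi j). \tag{4.2}$$

When $\tau_j=1$, the map $\phi\mapsto\phi+\sigma(\phi)$, which is increasing for $\phi\ge\phi_0$, fixes $(2j-1)\pi$. Then $\phi_{k_j}\le(2j-1)\pi$. By continuity, some $\tau_j\in(0,1)$ gives $\phi_{k_j}=2\pi j-\vartheta$. Later choices do not affect this equality. As $\sigma>0$, we have $\phi_k\to\infty$, and the $j$-th passage through $W$ uses only indices in $(k_j,k_j+N_j]$.

Set $\mu_k=1-\ell_k$ if $x_k\in W$, and $\mu_k=0$ otherwise. Write $\sigma_k=\sigma(\phi_k)$. Near $x_k$ we have $\psi=\Gamma(\phi)$, so

$$\nabla\psi(x_k)=-\frac{\sigma_k\,e'(\phi_k)}{1+1/\phi_k},\qquad\nabla^2\psi(x_k)=O(\exp(-\phi_k)).$$

Outside $W$, $u_k=\nabla\psi(x_k)$. During the $j$-th passage, $\sigma_k=\exp(-\phi_k)$, and (4.2) bounds from below the weight of $m_{k_j}$ in the model. Thus

$$u_k=\nabla\psi(x_{k_j})+\nabla^2\psi(x_{k_j})(x_k-x_{k_j})+O(\exp(-4\pi j)).$$

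In both cases $u_k=-\sigma_k\big(e'(\phi_k)+O(\vartheta)+o(1)\big)$. Here $O(\vartheta)$ has an absolute constant, and $o(1)$ tends to zero as $\phi_k\to\infty$, uniformly in the $\tau_j$. Since the steps are horizontal and $\sigma'\to0$, we also have

$$s_k=\sigma_k(e'(\phi_k)+o(1)),\quad\langle g_k,s_k\rangle=-\sigma_k^2(1+o(1)),\quad f_{k+1}-f_k=-\sigma_k^2(1+o(1)).$$

Choose $\vartheta$ small and then $J$ large. As $\gamma\le\nu<1$, conditions (2.1), (2.2) and (4.1) hold with $d_k=s_k$, $\alpha_k=1$ and $f_k^{\rm M}=f_k$. The point $e(0)$ is a limit point, and $g(e(0))=e_3\ne0$. Lemma 4.2 completes the proof. □

### 4.3 Necessity in (iii)

Suppose that $\{\ell_k\}$ is non-increasing and $\sum\ell_k^{\,q}<\infty$. Our function will be a perturbation of the cubic $F=zr^2$, and the iterates will approach the unit circle in the plane $z=0$. Let

$$S(v)=ve_3^T+e_3v^T,\qquad a(\phi)=e(\phi)-e'(\phi).$$

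At the point $e(\phi)+ze_3$ we have $\nabla F=e_3+2ze$ and $\nabla^2F=S(2e)+O(z)$. The construction rests on the identities

$$a+a'=2e,\qquad S(a)e'=-e_3,\qquad S(a)e_3=a. \tag{4.3}$$

The first says that $S(a)$ is the running average of the Hessian along the circle. The second says that a move along the circle cancels the new gradient information in (3.1).

**The weights.** There are $t_j>0$ such that

$$t_j\ge\ell_{\lfloor j/2\rfloor},\qquad\sum t_j^{\,q}<\infty,\qquad 1/t_{j+1}-1/t_j\to0. \tag{4.4}$$

Indeed, let $\ell_j'=\ell_{\lfloor j/2\rfloor}+1/(j+1)$, and set $t_j=1/N_j$, where

$$N_0=1/\ell'_0,\qquad N_{j+1}=\min\big[1/\ell'_{j+1},\ N_j+N_j^{-1/2}\big].$$

Then $N_j$ increases to infinity, and its increments tend to zero. If the first entry attains the minimum, $t_{j+1}=\ell'_{j+1}$. Otherwise $t_{j+1}^2\le\int_{N_j}^{N_{j+1}}N^{-3/2}dN$. As $q\ge2$, (4.4) follows. It implies that $t_{j-1}/t_j=1+o(t_j)$.

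**The iterates.** Let $P=M+1$, $h_j=Pt_j$, $\phi_0=0$, $\phi_{j+1}=\phi_j+h_j$ and $z_j=\sum_{l\ge j}h_l^{\,q}$. Define

$$\begin{array}{ll}b_{j,i}=h_j^{\,i+1}\ \ (1\le i\le P)&\text{if }M\le2,\\[2pt] b_{j,i}=h_j^{\,i}\ \ (1\le i\le M),\quad b_{j,P}=h_j^{2M}&\text{if }M\ge3.\end{array}$$

In both cases $b_{j,P}=h_j^{\,q}$, so we may consistently set

$$x_{Pj}=e(\phi_j)+z_je_3,\qquad x_{Pj+i}=e(\phi_{j+1})+(z_j-b_{j,i})e_3\quad(1\le i\le P).$$

Cycle $j$ consists of the iterations $Pj,\dots,Pj+M$. It makes one step forward and down, followed by $M$ vertical steps up. Throughout the cycle we take $\lambda_k=t_j$, $f_k^{\rm M}=z_j$ and $g_k=\nabla F(x_k)$.

Multiplying all the $t_j$ by one factor in $[1,2]$ preserves (4.4). For all but countably many factors, the $\phi_j$ are distinct modulo $2\pi$ and no iterate has height zero. We fix such a factor. From now on $j$ is large. We abbreviate $t_j,h_j,b_{j,i}$ to $t,h,b_i$, and evaluate $e'$ and $a$ at $\phi_j$.

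**The models.** We arrange that $u_{Pj+M}$ equals

$$U_j=-t(e'+e_3)\ \text{ if }M\le2,\qquad U_j=-h^Me_3\ \text{ if }M\ge3.$$

Let $\bar A_{Pj+i}=S(a(\phi_j+it_j))$ for $0\le i\le M$. For a symmetric matrix $E_j$ to be determined, set

$$A_k=\bar A_k+E_j\qquad(Pj-1\le k\le Pj+M-1).$$

Starting from $u_{Pj-1}=U_{j-1}$, the first recursion in (3.1) gives

$$u_{Pj+M}=\hat U_j+E_jy_j,\qquad y_j=\sum_{k=Pj-1}^{Pj+M-1}(1-t)^{Pj+M-k}s_k,$$

where $\hat U_j$ is the value obtained with $E_j=0$. The steps in this sum are $O(t)$ and add up to $he'+o(t)$. Hence $y_j=he'+o(t)$ and, by (4.3),

$$\hat U_j=U_{j-1}+hS(a)e'+Pt\,e_3+o(t)=U_j+o(t).$$

With $v=U_j-\hat U_j$ and $y=y_j$, we use the Powell-symmetric-Broyden correction

$$E_j=\frac{vy^T+yv^T}{\|y\|^2}-\frac{\langle v,y\rangle\,yy^T}{\|y\|^4}. \tag{4.5}$$

Then $E_jy=v$, so $u_{Pj+M}=U_j$ exactly.

We need $E_j$ to vary slowly. Let $Q_j$ be the rotation through $\phi_j$ about $e_3$. By their definitions, $Q_j^Tv$ and $Q_j^Ty$ are smooth functions, the same for all $j$, of

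$$p_j=(t_j,\ t_{j-1}/t_j,\ z_j),$$

and they vanish when the first argument does. Their quotients by $t$ are therefore smooth near $(0,1,0)$, where they take the values $0$ and $Pe'(0)$. Consequently $E_j=Q_j\Phi(p_j)Q_j^T$, with $\Phi$ smooth near $(0,1,0)$ and $\Phi(0,1,0)=0$.

By (4.4) and $q\ge2$, we have $p_j\to(0,1,0)$ and $p_{j+1}-p_j=o(t_j)$, while $Q_{j+1}-Q_j=O(t_j)$. Thus $E_j\to0$ and $E_{j+1}-E_j=o(t_j)$. We now define $H_k$ so that the second recursion in (3.1) holds. By (4.3),

$$H_k=A_{k-1}+\frac{A_k-A_{k-1}}{\lambda_k}=S(a+a')+o(1)=\nabla^2F(x_k)+o(1). \tag{4.6}$$

The remaining model gradients follow from (3.1) and (4.3). There are none if $M=0$. Up to terms $o(t)$, they are

$$\begin{array}{lll}M=1,2:&u_{Pj}=-te',&u_{Pj+i}=-te'-(P-i)t\,e_3\quad(1\le i<M);\\[3pt] M\ge3:&u_{Pj}=t\,e_3,&u_{Pj+1}=-ha-(M-1)t\,e_3,\\[2pt]&&u_{Pj+i}=-(M-i)t\,e_3\quad(2\le i<M).\end{array}$$

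**The linesearch.** On the cylinder $r=1$, the value of $F$ is the height. The reference value $z_j=F(x_{Pj})$ is thus admissible throughout cycle $j$, and (2.1) is required only at $k=Pj$.

At $k=Pj$, take $d_k=s_k$. Both $u_k$ and $s_k$ have norms of exact order $t$, and $\langle u_k,s_k\rangle=-th(1+o(1))$. This gives (4.1). The function decreases by $b_1\ge h^2\ge th$, and

$$\langle g_k,s_k\rangle=-b_1+2z_j(\cos h-1)\le-b_1 .$$

Hence (2.1) holds and the unit step is accepted.

At $k=Pj+i$ with $1\le i\le M$, we have $s_k=(b_i-b_{i+1})e_3$. The formulae for $u_k$ and $U_j$ show that $-\langle u_k,e_3\rangle/\|u_k\|$ has a positive lower bound, that $\|s_k\|\le\|u_k\|$, and that

$$0<-\langle u_k,e_3\rangle\le b_{i+1}/b_i .$$

Choose $\alpha_k\in\{1,\beta,\dots\}$ such that $d_k=s_k/\alpha_k$ satisfies $\beta\|u_k\|<\|d_k\|\le\|u_k\|$. Then (4.1) holds. As $|\langle u_k,s_k\rangle|\le b_{i+1}$, the step $\alpha_k$ satisfies (2.2). Every larger trial step reaches a height of at least

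$$z_j-b_i+(b_i-b_{i+1})/\beta>z_j,$$

because $b_{i+1}/b_i\to0$, and is rejected. So Step 3 returns $\alpha_k$.

**The objective function.** Choose $J\ge1$ such that $t_j\le1$ and all the above holds for $j\ge J$. Discard the earlier cycles and renumber the iterations from zero. An iteration of cycle $j\ge2J$ now has an index $k\ge j/2$, so $\lambda_k\ge\ell_k$ by (4.4).

At the finitely many iterations of cycles $J,\dots,2J-1$, replace $(\lambda_k,g_k,H_k)$ by $(1,u_k,A_k)$. This leaves all the $u_k$ and $A_k$ unchanged, preserves (2.1), and ensures that $\mu_0=0$ and $\mu_k\le1-\ell_k$ for every $k$.

The iterates are distinct and have nonzero heights. Together with the trial points, they accumulate only in the plane $z=0$, since $d_k\to0$. We may therefore choose disjoint closed balls centred at the $x_k$, with radii $\varrho_k\le1$, none of which contains an iterate or trial point other than its centre. Define

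$$f(x)=F(x)+\sum_k\chi\Big(\frac{\|x-x_k\|}{\varrho_k}\Big)\Big\langle g_k-\nabla F(x_k)+\tfrac12\big(H_k-\nabla^2F(x_k)\big)(x-x_k),\ x-x_k\Big\rangle .$$

For large $k$ we have $g_k=\nabla F(x_k)$. The $C^2$ norm of the $k$-th term is then $O(\|H_k-\nabla^2F(x_k)\|)$, uniformly in $\varrho_k$, and it tends to zero by (4.6). The supports are disjoint, so the series converges in the $C^2$ norm.

Thus $f\in C^2$. It has gradient $g_k$ and Hessian $H_k$ at $x_k$, and it agrees with $F$ at all iterates and trial points. Since $\|g_k\|\ge1$ for large $k$, Lemma 4.2 provides an exact run without a critical limit point. This completes the proof of Theorem 4.1. □

We end with two observations. First, the exponent $q$ in (3.9) cannot be reduced. If (3.9) held with an exponent $q'\in(1,q)$, so would Theorem 3.7(iii), with the same proof. The last example, with $\ell_k=(k+1)^{-1/q'}$, excludes this.

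Second, Lemma 4.2 uses the freedom in the choice of $B_k$, but failure does not depend on this freedom. If $\{\ell_k\}$ is non-increasing and $\sum\ell_k^2<\infty$, failure also occurs with a monotone linesearch and the rule $B_k=A_k+(1+\epsilon)\|A_k\|I$ suggested by Gould et al. (1998).

To see this, repeat Section 4.3 with $M=0$, $\xi=2(1+\epsilon)$ and $z_k=\xi\sum_{l\ge k}t_l^2$. Use (4.5) with $y=s_k$ to correct $\bar A_k$ so that

$$A_ks_k=-\lambda_kg_k-\xi(s_k-\mu_ks_{k-1}).$$

The right-hand side is $\bar A_ks_k+o(t_k)$, so (4.6) follows as before. The vectors $u_k=-(A_k+\xi I)s_k$ satisfy (3.1), and $\langle u_k,s_k\rangle=-\xi t_k^2(1+o(1))$. Hence (2.1) holds and unit steps are accepted. Instead of using Lemma 4.2, subtract from $f$ the square of a fourth variable, and cut off as in that lemma. Since $\|A_k\|\to\sqrt2$, the model Hessian ${\rm diag}(A_k,-2)$ has norm $2$ when $J$ is large. The rule therefore adds exactly $\xi I$, and it generates the prescribed steps.

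## 5 Conclusion and perspectives

For bounded iterates and matrices, the memory of the algorithm of Gould, Lucidi, Roma and Toint need not vanish with the step: any fixed bound $\mu_k\le\bar\mu<1$ ensures that all limit points are critical. Beyond this, the order of the operations matters. If the Hessians are made uniformly positive definite before being averaged, it suffices that $\sum(1-\mu_k)=\infty$. If the average is modified afterwards, a monotone bound $\ell_k\le1-\mu_k$ guarantees a critical limit point for twice continuously differentiable objectives exactly when $\sum\ell_k^{\max[M+2,2M]}=\infty$.

Our necessity results concern the whole class of admissible modifications. For a specific rule, we have established exactness only for the third condition, with $M=0$ and the diagonal shift above. Whether particular modified factorizations tolerate more memory remains open. So does the corresponding question for trust-region methods.

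## References

C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, **20**(6), 2833–2852, 2010.

C. Cartis, Ph. R. Sampaio and Ph. L. Toint. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. *Optimization*, **64**(5), 1349–1361, 2015.

F. Donnini, M. Lapucci and P. Mansueto. Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches. arXiv:2505.19705, 2025.

N. I. M. Gould, S. Lucidi, M. Roma and Ph. L. Toint. A linesearch algorithm with memory for unconstrained optimization. Report 98/03; also Technical Report RAL-TR-1998-003, Rutherford Appleton Laboratory, 1998.

G. N. Grapiglia and E. W. Sachs. A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072, 2019.

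L. Grippo, F. Lampariello and S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis*, **23**(4), 707–716, 1986.

M. Lapucci, G. Liuzzi, S. Lucidi, D. Pucci and M. Sciandrone. A globally convergent gradient method with momentum. arXiv:2403.17613, 2024.

P. Liu, B. Mordukhovich and H. Shen. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320, 2026.

H. Lyu. Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652, 2022.

J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. arXiv:1306.4650, 2013.

W. F. Mascarenhas. On the divergence of line search methods. *Computational and Applied Mathematics*, **26**(1), 129–169, 2007.

S. Na, M. Dereziński and M. W. Mahoney. Hessian averaging in stochastic Newton methods achieves superlinear convergence. arXiv:2204.09266, 2022.

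C. O. Puiu. Rethinking exponential averaging of the Fisher. arXiv:2204.04718, 2022.

Y. Qian, T. Tao, S. Pan and H. Qi. GLL-type nonmonotone descent methods revisited under Kurdyka-Łojasiewicz property. arXiv:2504.11385, 2025.

H. Tran and A. Cutkosky. Better SGD using second-order momentum. arXiv:2103.03265, 2021.
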